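# When Rounded Outliers Surround Their Data: Enclosure and Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) detectors are often trained against synthetic outliers that are meant to surround the data. GROD (Zhou et al., 2024) builds them by taking the two extreme features along each principal axis of a batch and pushing these points away from the mean. We ask whether they surround even the mean. For $n$ Gaussian features in dimension $s$, with any nonsingular covariance, we prove that they do with probability

$$\Phi\Big(\frac{2\sqrt2}{\pi}\,\frac{\log n}{\sqrt s}-\sqrt2\Big(1-\frac2\pi\Big)\frac{s^{3/2}}{n}\Big)+o(1),$$

uniformly in $n>s$. There are thus two phase transitions, one at a polynomial batch size and one at a stretched-exponential size. Between them the outcome is a fair coin toss. The same event decides whether a linear head can separate the outlier centres from the batch. We also show that the choice of boundary points carries only $O(\log^3 n)$ nats of information about the affine shape of the batch.

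## 1 Introduction

A classifier trained only on in-distribution (ID) data never sees an input that it should reject. One response is to synthesize such inputs in feature space (Du et al., 2022; Tao et al., 2023). Zhou et al. (2024) motivate this through the learning theory of Fang et al. (2022), and propose GROD, for *Generate Rounded OOD Data*. In their planar experiments, detection improves as outliers are placed on more sides of the data. They list a quantitative study of outlier quality as missing.

The weakest sense in which outliers can go around the data is that every half-space containing the ID mean also contains an outlier. We study this property for the global part of their construction.

**Definition 1.1** (Zhou et al., 2024, boundary points and outlier centres). Let $x_1,\dots,x_n\in\mathbb R^s$ be a batch of features with mean $\bar x$. A feature is a *boundary point* if its coordinate along some principal axis of the batch is the largest or the smallest. Given $a,\epsilon>0$, its *outlier centre* is
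$$o_i=x_i+a\,\frac{x_i-\bar x}{|x_i-\bar x|+\epsilon}.$$

The construction makes $2s$ selections, which is exactly the critical number in a classical theorem.

**Theorem 1.2** (Wendel, 1962). The convex hull of $N$ independent points drawn from a symmetric density on $\mathbb R^s$ contains the origin with probability $\mathbb P(\mathrm{Bin}(N-1,\frac12)\ge s)$. For $N=2s$ this equals $\frac12$.

Boundary points are not independent. They lie in opposite directions along a complete orthogonal frame, so one expects them to do much better. This leads to the following question.

> *How large must a batch be for its rounded outliers to surround its mean, and when do they beat $2s$ random points?*

Our **main contributions** are these. **(1)** We determine the limiting probability for every batch size, including the exact profile of both transitions (Theorem 3.1). The boundary points beat Wendel's $\frac12$ by a constant only when $\log n$ reaches order $\sqrt s$. **(2)** We bound the relative entropy between the boundary points and a random subsample (Theorem 3.2). **(3)** We deduce when the linear head used by GROD can fit its own outlier centres (Proposition 4.1).

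## 2 Notations and preliminaries

**Notations.** We write $|\cdot|$ for Euclidean norm or cardinality, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The orthogonal projection onto $M$ is $P_M$, and $\Phi$ is the standard normal distribution function. Constants $c,C>0$ may change from line to line. All limits are as $s\to\infty$.

**The enclosure event.** Throughout, $n>s$ and the $x_i$ are independent samples from one nondegenerate Gaussian law.

**Definition 2.1** (Enclosure). The batch is *enclosed* if $\bar x$ is interior to the convex hull of its boundary points. We denote the probability of this event by $p(n,s)$.

Since $o_i-\bar x$ is a positive multiple of $x_i-\bar x$, using the outlier centres gives the same event for every $a$.

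Let $E=\{y\in\mathbb R^n:\sum_i y_i=0\}$, and let $\Omega$ be the set of ordered pairs of distinct indices. Put $\iota(y)=(\arg\max_i y_i,\arg\min_i y_i)$. For $S\subset[n]$, let $C_S=\{y\in E:y_i\ge0\ \forall i\in S\}$. We say that $S$ *blocks* a subspace $L$ if $L\cap C_S=\{0\}$.

Let $U_1,\dots,U_{n-1}$ be a uniformly random orthonormal basis of $E$, and put
$$L_k=\operatorname{span}(U_1,\dots,U_k),\qquad \omega_j=\iota(U_j).$$
Let $\omega'_1,\omega'_2,\dots$ be uniform on $\Omega$ and independent of each other and of the basis.

**Lemma 2.2.** Whatever the mean and covariance, $p(n,s)=\mathbb P(\omega_1\cup\dots\cup\omega_s\text{ blocks }L_s)$.

*Proof.* The law of the centred $n\times s$ data matrix is invariant under orthogonal maps of $E$. Its left singular vectors, given random signs, are therefore distributed as $U_1,\dots,U_s$. They are proportional to the principal coordinates and span the column space. Enclosure fails exactly when some $w\ne0$ has $w\cdot(x_i-\bar x)\ge0$ at every boundary point. ∎

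**Facts about cones.** Let $\mathcal K$ be a polyhedral cone in a Euclidean space of dimension $D$, and let $g$ be standard Gaussian. Let $V_{\mathcal K}$ be the dimension of the face whose relative interior contains the nearest point $\Pi_{\mathcal K}g$. We use three known facts (Schneider and Weil, 2008, §6.5; Amelunxen et al., 2014, §§5–6).

- **(F1)** If $L$ is a uniform subspace of codimension $q$, then $\mathbb P(V_{\mathcal K}<q)\le\mathbb P(L\cap\mathcal K=\{0\})\le\mathbb P(V_{\mathcal K}\le q)$.
- **(F2)** The mean $\delta=\mathbb EV_{\mathcal K}$ equals $\mathbb E|\Pi_{\mathcal K}g|^2$, and $\mathbb P(|V_{\mathcal K}-\delta|\ge x)\le C\exp\big(-cx^2/(x+\min(\delta,D-\delta))\big)$.
- **(F3)** Intersect $\mathcal K$ with $u$ independent uniform half-spaces through $0$ to get $\mathcal K'$. Then $\mathbb P(V_{\mathcal K'}\ge1)=\mathbb P(V_{\mathcal K}>\mathrm{Bin}(u,\frac12))$, with an independent binomial. A nonzero cone has $V\ge1$ with probability at least $\frac12$, so $\mathbb P(\mathcal K'\ne\{0\})$ is at most twice this.

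## 3 Theoretical results

### 3.1 The probability of enclosure

**Theorem 3.1** (Two phase transitions).
$$\lim_{s\to\infty}\ \sup_{n>s}\ \Big|\,p(n,s)-\Phi\Big(\frac{2\sqrt2}{\pi}\,\frac{\log n}{\sqrt s}-\sqrt2\Big(1-\frac2\pi\Big)\frac{s^{3/2}}{n}\Big)\Big|=0 .$$

| Batch size | Limit of $p(n,s)$ |
|---|---|
| $n\ll s^{3/2}$ | $0$ |
| $n\sim b\,s^{3/2}$ | $\Phi(-\sqrt2(1-2/\pi)/b)$ |
| $n\gg s^{3/2}$ and $\log n\ll\sqrt s$ | $1/2$ |
| $\log n\sim b\sqrt s$ | $\Phi(2\sqrt2\,b/\pi)$ |
| $\log n\gg\sqrt s$ | $1$ |

**Reading the constants.** Informally, $2s$ independent symmetric points can block $s$ dimensions, with fluctuations of size $\sqrt{s/2}$. Three effects shift this number.

- About $2s^2/n$ selections are repeats, which loses $s^2/n$ dimensions.
- Centring at the sample mean returns a fraction $2/\pi$ of that loss.
- After whitening, the two extremes of an axis have mean cosine about $-2\log n/s$. Together the $s$ pairs gain $\frac2\pi\log n$ dimensions.

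The difficulty is that the cone in Lemma 2.2 depends on the subspace, so (F1) does not apply. For $\log n\le\log^3s$ we remove the dependence one axis at a time (Appendix B). For larger batches it can change the answer, and we count the optimal bases of a linear program instead (Appendix C).

### 3.2 Boundary points and random subsamples

The subspace $L_s$ records the batch up to an invertible affine map.

**Theorem 3.2** (Information bound). For $3\le s\le k<n$, the relative entropy of the law $\mathbb P$ of $(L_s,L_k,\omega_1,\dots,\omega_s)$ with respect to the law $\mathbb P'$ of $(L_s,L_k,\omega'_1,\dots,\omega'_s)$ is at most $C\log^3n$. Hence every event $\mathcal B$ satisfies
$$\mathbb P(\mathcal B)\le\frac{C\log^3n}{\log(1/\mathbb P'(\mathcal B))}.\tag{1}$$

The trivial bound on this relative entropy is $2s\log n$. The proof is in Appendix A.

## 4 Perspective of training a linear head

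GROD passes its outliers to affine scores $f^1,\dots,f^{K+1}$, the last of which stands for OOD. Say that this head *rejects* $x$ if $f^{K+1}(x)>\max_{k\le K}f^k(x)$.

**Proposition 4.1.** Almost surely, the following hold.

1. If the batch is enclosed, then for every $a$, a head that rejects all outlier centres also rejects $\bar x$. If $K=1$, it rejects a point of the batch.
2. Otherwise, some half-space containing $\bar x$ contains no centre for any $a$. For all large $a$, some head rejects every centre and no point of the batch.

*Proof.* The rejected set is convex, and for $K=1$ so is its complement. This gives part 1.

Any $s$ centred features are almost surely linearly independent, so $\bar x$ is not on the boundary of the hull. Without enclosure, some $w$ therefore has $w\cdot(x_i-\bar x)>0$ at all boundary points. Then $w\cdot(o_i-\bar x)$ is positive and tends to infinity with $a$. Take $f^{K+1}(x)=w\cdot x-\max_iw\cdot x_i$, with all other scores zero. ∎

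So for one ID class, $1-p(n,s)$ is exactly the probability that some offset makes the centres linearly separable from the batch. A linear head can fit the centres only when they fail to surround the data.

## 5 Related works

Cover (1965) obtained the count behind Theorem 1.2 in the setting of linear classifiers, and Hug and Schneider (2021) describe its Gaussian window. Wagner and Welzl (2001) show that Wendel's value is an upper bound for independent samples from any density. Hayakawa et al. (2021) and Tikhomirov (2023) give further results for independent points.

For a cone that is independent of the subspace, Amelunxen et al. (2014) locate the transition and Goldstein et al. (2017) prove a Gaussian profile. The cones $C_S$ are tangent cones of the regular simplex, as studied by Donoho and Tanner (2005) and Kabluchko and Zaporozhets (2017). Our estimates for uniformly chosen $S$ are routine applications of this theory. None of these results covers points selected using the data.

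Selecting coordinatewise extremes goes back to Akl and Toussaint (1978). We know of no earlier analysis of enclosure by such points in high dimension.

The proofs borrow Lindeberg's replacement method, the derivation of level-$k$ inequalities from hypercontractivity (O'Donnell, 2014), the counting of optimal bases in random linear programs (Adler and Berenguer, 1981), and the comparison theorem of Gordon (1985).

## 6 Conclusion

In high dimension, the extremes along all principal axes surround the mean no more reliably than $2s$ independent points, unless the batch size is exponential in $\sqrt s$. Below $s^{3/2}$ they almost never do. Centres placed on the principal axes themselves, on both sides of the mean, would always surround it. Rejecting them while accepting the mean would then require a nonlinear head.

## A Proof of Theorem 3.2

We need two lemmas.

**Lemma A.1.** Let $g$ be standard Gaussian and let $\mathcal K$ be a convex cone with $\alpha=\mathbb P(g\in\mathcal K)>0$. Then $H=\mathbb E[gg^\top-I\mid g\in\mathcal K]$ has trace zero, and $\|H\|_*\le4\log(1/\alpha)$.

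*Proof.* The trace vanishes because $|g|$ is independent of $g/|g|$. Let $b$ and $\Sigma$ be the conditional mean and covariance. The Brascamp–Lieb variance inequality gives $\Sigma\preceq I$. So $H=bb^\top-(I-\Sigma)$ is a difference of two positive semidefinite matrices, each of trace $|b|^2$. By Jensen's inequality, $e^{|b|^2}\le\mathbb E[e^{b\cdot g}\mid g\in\mathcal K]\le e^{|b|^2/2}/\alpha$. ∎

For $g$ standard Gaussian in $E$ and $\omega\in\Omega$, put $H_\omega=\mathbb E[gg^\top-P_E\mid\iota(g)=\omega]$. Then $\|H_\omega\|_*\le8\log n$ and $\sum_\omega H_\omega=0$.

For a $d$-dimensional subspace $M\subset E$, let $\rho_M(\omega)=|\Omega|\,\mathbb P(\iota(y)=\omega)$, where $y$ is a uniform unit vector of $M$. Define $R_M$ by
$$\rho_M(\omega)=1+\frac{n-1}{2d}\langle H_\omega,P_M\rangle+R_M(\omega).\tag{2}$$
Then $\sum_\omega R_M(\omega)=0$.

**Lemma A.2.** Let $M$ be uniformly random.

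(a) For every traceless symmetric $H$ on $E$, $\ \|\frac{n-1}{d}\langle H,P_M\rangle\|_2^2\le2\|H\|_F^2/d$.

(b) If $d\ge\log^2n$, then $\|\rho_M(\omega)-1\|_2\le C\log n/\sqrt d$ and $\|R_M(\omega)\|_2\le C\log^2n/d$.

*Proof.* Realize $M$ as the span of a matrix $G$ with $d$ independent standard Gaussian columns in $E$. Then $\mathbb E[GG^\top\mid M]=(n-1)P_M$, and (a) follows from Jensen's inequality.

For (b), expand $\psi=|\Omega|\mathbf 1\{\iota=\omega\}=\sum_l\psi_l$ by Hermite degree. Let $o,o'$ be independent uniform unit vectors of $\mathbb R^d$, and put $q=o\cdot o'$ and $\Psi_l(G)=\mathbb E_o\psi_l(Go)$. Then $\rho_M(\omega)=\mathbb E[\sum_l\Psi_l\mid M]$. The $\Psi_l$ are orthogonal, and $\|\Psi_l\|_2^2=\|\psi_l\|_2^2\,\mathbb Eq^l$, which vanishes for odd $l$. Also $\Psi_0=1$ and $\Psi_2=\langle H_\omega,GG^\top\rangle/(2d)$.

For $0\le x\le1$, Gaussian hypercontractivity gives
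$$\sum_lx^l\|\psi_l\|_2^2\le(\mathbb E\psi^{1+x})^{2/(1+x)}\le e^{4x\log n}.$$
Taking $x=\max(|q|,1/\log n)$ gives, for $\ell\in\{2,4\}$,
$$\sum_{l\ge\ell}|q|^l\|\psi_l\|_2^2\le(|q|\log n)^\ell e^{4+4|q|\log n}.$$
Since $\sqrt d\,q$ is subgaussian, the right side has mean at most $C(\log^2n/d)^{\ell/2}$. ∎

*Proof of Theorem 3.2.* Given $L_s$, $L_k$ and $U_{<j}$, the vector $U_j$ is uniform in $M=L_s\cap U_{<j}^\perp$. Marginally, $M$ is uniform of dimension $d=s-j+1$. By the chain rule and convexity, the relative entropy is at most
$$\sum_j\mathbb E\,\frac1{|\Omega|}\sum_\omega\rho_M(\omega)\log\rho_M(\omega).$$
Each term is at most $2\log n$. For $d\ge\log^2n$ it is also at most $\|\rho_M(\omega)-1\|_2^2\le C\log^2n/d$. The sum is $O(\log^3n)$. Finally, (1) follows from the standard inequality $\mathbb P(\mathcal B)\log(1/\mathbb P'(\mathcal B))\le\mathrm{KL}+\log2$. ∎

## B Proof of Theorem 3.1 when $\log n\le\log^3s$

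By passing to subsequences, it suffices to treat sequences $n=n(s)$ that stay in one of the ranges of B.1, B.2, C.2 and C.3.

For a fixed set $S$ with $m=|S|<n$, put $Z=n-1-V_{C_S}$. By (F1),
$$\mathbb P(Z>k)\le\mathbb P(S\text{ blocks }L_k)\le\mathbb P(Z\ge k).\tag{3}$$

### B.1 The range $n\le s^{7/5}$

We must show that $p(n,s)\to0$. Let $S=\omega'_1\cup\dots\cup\omega'_s$ and $\alpha=m/n$. Its mean $\alpha_0=1-(1-2/n)^s$ satisfies $cs/n\le\alpha_0\le0.87$ for large $s$. By McDiarmid's inequality, $n|\alpha-\alpha_0|\le s^{0.55}$ except with probability $2e^{-cs^{0.1}}$. Fix such an $S$, so that $\alpha\le0.9$.

Let $g$ be standard Gaussian in $\mathbb R^n$ and let $\beta\in[0,1]$. Define $y\in C_S$ by $y_i=\beta(g_i)_+$ on $S$, and by subtracting a common constant from the other $g_i$. By (F2),
$$\mathbb EZ\le\mathbb E|g-y|^2\le\frac m2\Big(1+(1-\beta)^2+\frac{\beta^2m}{\pi(n-m)}\Big)+10.$$
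The best $\beta$ gives $\mathbb EZ\le\frac n2\phi(\alpha)+10$, where
$$\phi(\alpha)=\alpha+\frac1\pi\sum_{l\ge2}\Big(1-\frac1\pi\Big)^{l-2}\alpha^l\le-\log(1-\alpha)-\frac{\alpha^2}6 .$$
The inequality holds because $\frac l\pi(1-\frac1\pi)^{l-2}\le\frac23$ for all $l\ge2$.

Now $-\frac n2\log(1-\alpha_0)=s+O(1)$, so
$$\mathbb EZ\le s-cs^2/n+Cs^{0.55}\le s-cs^{0.6}.$$
By (3) and (F2), the blocking probability under $\mathbb P'$ is at most $Ce^{-cs^{0.1}}$. Then (1) gives $p(n,s)\to0$.

### B.2 The range $s^{7/5}\le n\le\exp(\log^3s)$

Put $r=\lceil s^{1/4}\rceil$ and $u_0=\lceil s^{1/3}\rceil$. For $u\in\{0,u_0\}$, define
$$Q(k,u)=\mathbb P(\omega_1\cup\dots\cup\omega_s\cup\omega'_{s+1}\cup\dots\cup\omega'_{s+u}\text{ blocks }L_k).$$
Define $Q'(k,u)$ in the same way, with every $\omega_j$ replaced by $\omega_j'$.

**Lemma B.1.** Uniformly in $s\le k\le s+2r$,
$$Q'(k,u)=\Phi\big(-\sqrt2(1-\tfrac2\pi)s^{3/2}/n\big)+o(1).$$

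*Proof.* The size $m$ of the union $S$ has mean $n(1-(1-2/n)^{s+u})$. By the Efron–Stein inequality its variance is $O(s^2/n)$. Hence
$$m=2s-(2+o(1))s^2/n+o_P(\sqrt s).$$

The projection of a standard Gaussian $g\in\mathbb R^n$ onto $C_S$ has coordinates $(g_i-\mu)_+$ on $S$ and $g_i-\mu$ elsewhere, where
$$\mu=\frac1n\sum_ig_i+\frac1n\sum_{i\in S}(\mu-g_i)_+ .$$
So $Z=|\{i\in S:g_i\le\mu\}|$. The right side of the display is $(m/n)$-Lipschitz in $\mu$, which gives $\mu=(1+o_P(1))\frac{m}{\sqrt{2\pi}\,n}+O_P(n^{-1/2})$.

As $\mu\to0$, asymptotic equicontinuity of the empirical process gives
$$Z=|\{i\in S:g_i\le0\}|+m(\Phi(\mu)-\tfrac12)+o_P(\sqrt s)=s+\sqrt{s/2}\,\mathcal N_s-\Big(1-\frac2\pi+o_P(1)\Big)\frac{s^2}n,$$
where $\mathcal N_s$ converges in law to a standard normal. Apply (3). ∎

**Lemma B.2.** $\displaystyle\frac1r\sum_{k=s+r+1}^{s+2r}|Q(k,u)-Q'(k,u)|\to0$.

*Proof.* Let $f_{j,k}$ indicate that $S=\omega_1\cup\dots\cup\omega_{j-1}\cup\omega'_j\cup\dots\cup\omega'_{s+u}$ blocks $L_k$. Then $Q'=\mathbb Ef_{1,k}$ and $Q=\mathbb Ef_{s+1,k}$.

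Fix $j\le s$. Put $W=E\cap U_{<j}^\perp$ and $M=L_k\cap W$, of dimensions $n-j$ and $d=k-j+1\ge\log^2n$. Given $U_{<j}$ and $M$, the vector $U_j$ is uniform in $M$. Therefore $\mathbb Ef_{j+1,k}=\mathbb E[f_{j,k}\rho_M(\omega'_j)]$.

The function $f_{j,k}$ is symmetric in its $\ell=s+u-j+1$ uniform pairs. Let $\bar H$ and $\bar R$ be the averages of $H_\omega$ and $R_M(\omega)$ over these pairs. By (2),
$$\mathbb Ef_{j+1,k}-\mathbb Ef_{j,k}=\mathbb Ef_{j,k}\bar R+\frac{n-1}{2(n-j)}\Big(\mathbb Ef_{j,k}\langle\bar H,P_W\rangle+\mathbb Ef_{j,k}\big\langle\bar H,\tfrac{n-j}dP_M-P_W\big\rangle\Big).$$
The prefactor is at most $1$. We bound the three expectations in turn.

*First term.* Given $M$, the summands of $\bar R$ are independent and centred. So $\|\bar R\|_2\le C\log^2n/(d\sqrt\ell)$. The sum over $j$ is $O(\log^2n/\sqrt r)$.

*Second term.* In the same way, $\mathbb E\|\bar H\|_F^2\le C\log^2n/\ell$. Since $\bar H$ is independent of $W$, Lemma A.2(a) bounds this term by $C\log n/\sqrt{\ell n}$. The sum over $j$ is $O(\sqrt{s/n}\,\log n)$.

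*Third term.* We first bound $\|\bar H\|_{\rm op}$. For $\omega=(i,i')$, the matrix $H_\omega$ commutes with permutations of the other indices. So it preserves $\{y\in E:y_i=y_{i'}=0\}$ and acts there as a scalar. The nuclear norm bound makes this scalar at most $8\log n/(n-3)$ in size. The component of $y\in E$ orthogonal to this subspace has squared norm at most $2(y_i^2+y_{i'}^2)$. Hence
$$|y^\top H_\omega y|\le C\log n\,(y_i^2+y_{i'}^2+|y|^2/n).$$
So $\|\bar H\|_{\rm op}\le C\nu\log n/\ell$, where $\nu$ is the largest number of the $\ell$ pairs that share an index. Binomial tail bounds give $\|\nu\|_2\le C\log n$.

Now realize $M$ as the span of independent standard Gaussians $g_1,\dots,g_d$ in $W$. The third term equals $\mathbb Ef_{j,k}\langle\bar H,g_dg_d^\top-P_W\rangle$. Condition on everything except $g_d$, and let $L^-=\operatorname{span}(U_{<j},g_{<d})$.

If $S$ does not block $L^-$, then $f_{j,k}=0$, and we set $\alpha=0$. Otherwise, let $\alpha$ be the Gaussian measure of the convex cone $\mathcal K=(C_S+L^-)\cap W$. Then almost surely
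$$1-f_{j,k}=\mathbf 1\{g_d\in\mathcal K\}+\mathbf 1\{-g_d\in\mathcal K\}.$$
To see that the two events are almost surely disjoint, note that together they force $g_d\in L^-+\{y\in E:y_S=0\}$. This subspace of $E$ is proper, because blocking requires $|S|>\dim L^-$. It contains $U_{<j}$, so it does not contain $W$.

By Lemma A.1, the conditional expectation is at most $8\alpha\log(1/\alpha)\|\bar H\|_{\rm op}\le8\sqrt\alpha\,\|\bar H\|_{\rm op}$ in size. The pair $(U_{<j},L^-)$ is distributed as $(U_{<j},L_{k-1})$, so
$$2\,\mathbb E\alpha=\mathbb Ef_{j,k-1}-\mathbb Ef_{j,k}.$$
These differences sum over $k$ to at most $1$. By Cauchy–Schwarz, the size of the third term, averaged over $k$, is at most $C\log^2n/(\ell\sqrt r)$. The sum over $j$ is $O(\log^3n/\sqrt r)$.

All three sums tend to zero. ∎

**Lemma B.3.** $p(n,s)\le Q(s+2r,u_0)+o(1)$.

*Proof.* Write $k=s+2r$ and $u=u_0$. Let $S$ be the union of the first $s$ pairs, and $S'$ the union of the $u$ extra pairs. Let $\mathcal B$ be the event that $S$ blocks $L_s$ but $S\cup S'$ does not block $L_k$. The extra pairs are independent under both laws, so by (1) it suffices to prove $\mathbb P'(\mathcal B)\le Ce^{-cu}$.

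Under $\mathbb P'$, let $L_k$ be spanned by $k$ standard Gaussian columns in $E$, with rows $y_1,\dots,y_n\in\mathbb R^k$. Let $L_s$ be the image of an independent uniform subspace $F\subset\mathbb R^k$ of codimension $2r$. Condition on $S$, $S'$ and $(y_i)_{i\in S}$, and put
$$\mathcal K=\{w:y_i\cdot w\ge0\ \forall i\in S\},\qquad b=-\frac1{n-|S|}\sum_{i\in S}y_i .$$
Except with probability $Ce^{-cu}$, we have $|S'\setminus S|\ge u$ and $|b|\le Cs/n$.

If $\mathbb EV_{\mathcal K}\ge u/8$, then (F1) and (F2) give $\mathbb P(F\cap\mathcal K=\{0\})\le\mathbb P(V_{\mathcal K}\le2r)\le Ce^{-cu}$.

If $\mathbb EV_{\mathcal K}<u/8$, then by (F2) and (F3), $u$ independent standard Gaussian constraints leave a nonzero part of $\mathcal K$ with probability at most $Ce^{-cu}$. Shifting each constraint vector by $b$ raises this to at most $e^{u|b|^2/2}(Ce^{-cu})^{1/2}$, by Cauchy–Schwarz. Any $u$ rows from $S'\setminus S$ have conditional mean $b$ and covariance $(I_u-\mathbf 1\mathbf 1^\top/(n-|S|))\otimes I_k$. Their density is at most $(1-u/(n-|S|))^{-k/2}=e^{o(u)}$ times that of the shifted independent rows. The bound follows. ∎

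By monotonicity and Lemma B.3, $Q(k,0)\le p(n,s)\le Q(k,u_0)+o(1)$ for $s+r<k\le s+2r$. Averaging over $k$ and applying Lemmas B.2 and B.1 proves Theorem 3.1 in this range.

## C Proof of Theorem 3.1 when $\log n\ge\log^3s$

### C.1 Reduction to a planted matrix

Let $y$ be standard Gaussian in $E$, and let $(T_{j+},T_{j-})_{j\le s}$ be independent copies of $(\max y,-\min y)$. Standard facts about Gaussian maxima give
$$t:=\mathbb ET_{j\pm}\sim\sqrt{2\log n},\qquad\operatorname{Var}T_{j\pm}\le C/\log n,\qquad\mathbb P(|T_{j\pm}-t|>x)\le2e^{-x^2/2}.$$

Index $2s$ rows by $i=(j,\pm)$, and write $j(i)=j$ and $\varepsilon_i=\pm1$. Let $A$ be a matrix with these rows and infinitely many columns. Its *planted* entries are $A_{i,j(i)}=\varepsilon_iT_i$, and all other entries are independent standard normals. Let $A^{(k)}$ consist of the first $k$ columns. Let $\tau$ be the least $k$ for which $A^{(k)}w\ge0$ has a nonzero solution.

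**Lemma C.1.** $p(n,s)=\mathbb P(\tau>s)+o(1)$.

*Proof.* Here $s=n^{o(1)}$. Obtain $U_1,\dots,U_s$ by Gram–Schmidt from independent copies $y_1,\dots,y_s$ of $y$. The vector subtracted from $y_j$ has a rotation-invariant law in $E$, so its expected sup norm is $O(\sqrt{s\log n/n})$. The two largest entries of $y_j$ lie within $2n^{-1/4}$ of each other with probability $O(n^{-1/4}\sqrt{\log n})$, as one sees by conditioning on the second largest. The same holds for the two smallest. So with probability $1-o(1)$, we have $\omega_j=\iota(y_j)$ for all $j$, and these pairs are disjoint.

Given disjoint pairs $\iota(y_j)$, the columns remain independent. On the selected rows, column $j$ has the law of $(\max y,\min y,y_J)$ given $\iota(y)\cap J=\emptyset$, where $|J|=2s-2$. Dropping this condition costs $O(s/n)$ in total variation.

Choose $J'\supset J$ of size $\lceil\sqrt n\rceil$. Both extremes lie outside $J'$ with probability $1-O(n^{-1/2})$. Given the coordinates outside $J'$, the vector $y_J$ has law $N(b\mathbf 1,I-\mathbf 1\mathbf 1^\top/|J'|)$, where $\mathbb Eb^2\le1/|J'|$. On average this law is within $O(\sqrt{s/|J'|})$ of the standard Gaussian.

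Summing over columns, the selected rows of $(y_1,\dots,y_s)$ are within total variation $o(1)$ of $A^{(s)}$. ∎

### C.2 The range $t^2/\sqrt s\to\theta\in[0,\infty)$

Let $G_k$ be the event that $A^{(k)}w\ge0$ has a solution with $w_k>0$. Almost surely the rows are in general position, so a nonzero solution can be perturbed to a strict one. Hence $G_k\subset\{\tau\le k\}\subset G_{k+1}$. The events $F_k=G_{k+1}\setminus G_k$ are therefore disjoint, and $\tau\in\{k,k+1\}$ on $F_k$.

**Lemma C.2.** If $(k-s)/\sqrt s\to\kappa\in\mathbb R$, then
$$\liminf\sqrt s\,\mathbb P(F_k)\ge\pi^{-1/2}e^{-(\kappa-\theta/\pi)^2}.$$

The right side integrates to $1$. Applying Fatou's lemma separately to $k>s$ and to $k<s$ gives $\mathbb P(\tau>s)\to\Phi(\sqrt2\,\theta/\pi)$. Since $t^2\sim2\log n$, this is Theorem 3.1 in the present range.

*Proof.* **Step 1: optimal bases.** For a set $I$ of $k$ rows, let $A_I$ be the corresponding submatrix of $A^{(k+1)}$. Let $w$ be its unit null vector with $w_{k+1}>0$. Let $\bar w$ be the unit vector in the direction $(0,\dots,0,-w_{k+1},w_k)$. As $\bar w\perp w$, there is a unique unit vector $\lambda\in\mathbb R^I$ with $A_I^\top\lambda=\beta\bar w$ and $\beta>0$. Put
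$$F_{k,I}=\{\lambda>0,\ A_{I^c}w>0\}.$$

On this event, every solution of $A^{(k+1)}w'\ge0$ has $\bar w\cdot w'\ge0$, with equality only for multiples of $w$. So $G_k$ fails and $G_{k+1}$ holds. Moreover, $w$ is the unique maximizer of $w'_k/w'_{k+1}$ among unit solutions with $w'_{k+1}>0$, and $I$ is its set of tight rows. Thus the $F_{k,I}$ are disjoint subsets of $F_k$.

**Step 2: change of measure.** Put $m=k-1$ and $\mathcal M=\{\Gamma:\Gamma w=0,\ \Gamma^\top\lambda=0\}$. Let $Z(\Gamma)$ be the $m\times m$ compression of $\Gamma$ from $\{w,\bar w\}^\perp$ to $\lambda^\perp$, in real orthonormal bases.

Suppose first that all entries of $A$ are standard normal. The Blaschke–Petkantschin formula says that $d-1$ Gaussian vectors in $\mathbb R^d$, given their span, are Gaussian in that span, reweighted by their absolute determinant. Apply it to the rows of $A_I$, and then to the columns of its restriction to $\{w,\bar w\}^\perp$. The two weights are $\beta|\det Z|$ and $|\det Z|$. It follows that:

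- $w$ is uniform on a hemisphere, $\lambda$ is uniform on the sphere, $\beta$ has density $\beta e^{-\beta^2/2}$, and the three are independent;
- given these, $A_I=\beta\lambda\bar w^\top+\Gamma$, where $\Gamma$ has density $\det Z(\Gamma)^2/m!$ with respect to the standard Gaussian on $\mathcal M$.

In particular, $F_{k,I}$ has probability $4^{-s}$ in this unplanted model.

Given $T$, the planted model is obtained by conditioning on the planted entries. Put $s'=\min(s,k+1)$, $I_0=\{i\in I:j(i)\le s'\}$ and $v=(\varepsilon_iT_i)_{i\in I_0}$. For a vector $y$ indexed by $I_0$, let $D(y)$ be the $k\times(k+1)$ matrix with $y_i$ at $(i,j(i))$ and zeros elsewhere. The entries at these positions of a standard Gaussian in $\mathcal M$ have covariance $\Theta=\mathrm{Id}-\Delta$, where
$$y^\top\Delta y=|D(y)^\top\lambda|^2+|D(y)w|^2-(\lambda^\top D(y)w)^2.\tag{4}$$
Put $\mu_i=\beta\lambda_i\bar w_{j(i)}$ and $\tilde w_j=w_j/\sqrt{1-w_j^2}$. Bayes' formula gives
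$$\mathbb P(F_k)\ge\binom{2s}k4^{-s}\,\mathbb E[\Lambda_1\Lambda_2\Lambda_3].\tag{5}$$
Here $I$ is a uniform $k$-set, $(w,\lambda,\beta)$ is as above with $\lambda$ conditioned to be positive, and $T$ is independent of these. The factors are
$$\Lambda_1=\prod_{i\notin I,\ j(i)\le s'}2\Phi(\varepsilon_iT_i\tilde w_{j(i)}),\qquad\Lambda_2=\frac{\exp\big(\frac12|v|^2-\frac12(v-\mu)^\top\Theta^{-1}(v-\mu)\big)}{\sqrt{\det\Theta}},$$
$$\Lambda_3=\frac1{m!}\,\mathbb E\big[\det Z(\Gamma)^2\ \big|\ \Gamma_{i,j(i)}=v_i-\mu_i\ \forall i\in I_0\big],$$
where $\Gamma$ is now standard Gaussian in $\mathcal M$.

Let $\nu_j\in\{0,1,2\}$ count the rows of pair $j$ that lie in $I$, and put $\delta=10\log s/s$. We restrict (5) to the following event, which has probability $1-o(1)$ when the $o(1)$ terms decay slowly enough:
$$w_j^2,\lambda_i^2\le\delta,\qquad\beta\le\log s,\qquad\sum_{j\le s'}\nu_jw_j^2=1+o(1),\qquad\sum_{j\le s'}\nu_j^2=(\tfrac32+o(1))s,\tag{6}$$
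$$0\le T_i\le2t,\qquad|T-t\mathbf 1|\le\sqrt s.\tag{7}$$
The estimates of Steps 3 and 4 are uniform on this event. Recall that $t=O(s^{1/4})$ and $|I_0|=s+O(\sqrt s)$.

**Step 3: the factor $\Lambda_2$.** By (4) and (6), $0\preceq\Delta\preceq3\delta\,\mathrm{Id}$ and
$$\operatorname{tr}\Delta=\sum_{i\in I_0}\big(\lambda_i^2+w_{j(i)}^2-\lambda_i^2w_{j(i)}^2\big)=2+o(1).$$
The vector $\mu$ has at most four nonzero entries, each of size at most $\sqrt\delta\log s$. It therefore changes the exponent by $o(1)$. Also $\delta^2|v|^2=o(1)$ and $\det\Theta\le e^{-\operatorname{tr}\Delta}$. Hence
$$\log\Lambda_2\ge1-\tfrac12v^\top\Delta v-o(1).\tag{8}$$

**Step 4: the factor $\Lambda_3$.** We show that
$$\log\Lambda_3=|v|^2/k-1-\theta^2/4+o(1).\tag{9}$$

Let $\zeta,\zeta'$ be independent standard Gaussians in $\mathbb R^{I_0}$. Under the conditioning, $\Gamma=P_{\mathcal M}D(\Theta^{-1}(v-\mu))+\Gamma'$, where $\Gamma'+P_{\mathcal M}D(\Theta^{-1/2}\zeta')$ is standard Gaussian in $\mathcal M$. By the mean value property, adding $P_{\mathcal M}D(\Theta^{-1/2}(\zeta'+\mathrm i\zeta))$ does not change the mean of a polynomial. So
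$$\Lambda_3=\frac1{m!}\,\mathbb E\det(Z_0+N)^2,\qquad N=Z(D(y)),\qquad y=\Theta^{-1}(v-\mu)+\mathrm i\,\Theta^{-1/2}\zeta,$$
where $Z_0$ is an independent standard Gaussian matrix. Note that $|\operatorname{Re}y-v|=o(1)$.

Put $B=N^\top N$, without complex conjugation. Expanding in minors and using Cauchy–Binet gives the classical identity
$$\mathbb E_{Z_0}\det(Z_0+N)^2=\sum_l(m-l)!\sum_{|R|=|R'|=l}(\det N_{RR'})^2=\int_0^\infty\det(x+B)\,e^{-x}\,dx.\tag{10}$$

Let $h=|v|^2/m\sim t^2$. With probability $1-o(1)$ over $\zeta$, we have $\max_i|y_i|=O(t)$, $|\operatorname{Im}y|^2=s+o(s)$ and $\operatorname{Re}y\cdot\operatorname{Im}y=o(s)$.

The remaining values of $\zeta$ contribute $o(e^h)$ to $\Lambda_3$. Indeed, taking absolute values of the minors and using the AM–GM inequality bounds (10) by
$$\int_0^\infty(x+|y|^2/m)^me^{-x}\,dx\le m!\,e^{|y|^2/m},$$
and $e^{|y|^2/m-h}$ is bounded in $L^2$.

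For the typical values of $\zeta$, compression changes $D(y)$ by a matrix of rank at most $3$ and norm $O(t)$. Hence $\|B\|_{\rm op}=O(t^2)$, and
$$\operatorname{tr}B=\sum_iy_i^2+O(t^2)=mh-s+o(s),\qquad\operatorname{tr}B^2=t^4\sum_{j\le s'}\nu_j^2+O(t^3s).$$
It follows that $\operatorname{tr}(B-h)^2=(\theta^2/2+o(1))s^2$.

Let $\gamma$ have density $x^me^{-x}/m!$. Shifting the variable by $h$ turns (10) into
$$m!\,e^h\,\mathbb E\big[\det\big(1+(B-h)/\gamma\big);\ \gamma>h\big].$$
When $|\gamma-m|\le s^{0.9}$, the logarithm of this determinant is
$$\frac{\operatorname{tr}(B-h)}\gamma-\frac{\operatorname{tr}(B-h)^2}{2\gamma^2}+O(t^6/s^2)=-1-\frac{\theta^2}4+o(1).$$
Elsewhere the determinant is at most $(1+Ct^2/\gamma)^m$ in size. A second shift bounds that contribution by $Ce^{Ct^2-cs^{0.8}}=o(1)$. This proves (9).

**Step 5: replacing $T$ by $t$.** By (8) and (9), $\log(\Lambda_1\Lambda_2\Lambda_3)\ge\Psi(T)-\theta^2/4-o(1)$, where
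$$\Psi(T)=|v|^2/k-\tfrac12v^\top\Delta v+\log\Lambda_1.$$
Under (6), the gradient of $\Psi$ at $t\mathbf 1$ has norm $O(1)$, and its Hessian has operator norm $O(\delta)$. The pairs of $T$ are independent, so
$$\mathbb E_T|\Psi(T)-\Psi(t\mathbf 1)|\le\frac C{\sqrt{\log n}}+\frac{C\delta s}{\log n}\to0.$$
We may therefore replace $T$ by $t\mathbf 1$ in the lower bound, losing a factor $1-o(1)$.

**Step 6: averaging.** Put $x=\sqrt k\,w$, $\xi=\sqrt k\,\lambda$ (extended by zero outside $I$) and $a_j=t\tilde w_j$. By (4),
$$e^{\Psi(t\mathbf 1)}=e^{\Sigma+\Xi^2/2}\prod_{j\le s':\,\nu_j=1}2\Phi(-\sigma_ja_j).$$
Here $\sigma_j$ is the sign of the row of pair $j$ that lies in $I$, and
$$\Xi=t\sum_{j\le s'}w_j(\lambda_{j+}-\lambda_{j-}),$$
$$\Sigma=\frac{t^2}k\sum_{j\le s'}\Big(\nu_j-\frac{\nu_jx_j^2}2-\frac{(\xi_{j+}-\xi_{j-})^2}2\Big)+\sum_{j\le s':\,\nu_j=0}\log\big(4\Phi(a_j)\Phi(-a_j)\big).$$

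Swap the two rows of each pair in $(I,\lambda)$ independently with probability $\frac12$. This preserves the law, the event (6) and $\Sigma$. The product above is a probability density for the swaps. Under that density, $\Xi$ has mean
$$-t\sum_{j\le s':\,\nu_j=1}w_j(2\Phi(a_j)-1)(\lambda_{j+}+\lambda_{j-})=-\theta/\pi+o_P(1),$$
by the law of large numbers. By Jensen's inequality, the average of $e^{\Psi(t\mathbf 1)}$ over swaps is at least $\exp(\Sigma+\theta^2/(2\pi^2)+o_P(1))$.

It remains to find the limit law of $\Sigma$. We have
$$\log(4\Phi(a)\Phi(-a))=-\tfrac2\pi a^2+\big(\tfrac2{3\pi}-\tfrac2{\pi^2}\big)a^4+O(a^6),\qquad\sum_{j\le s':\,\nu_j=0}a_j^4=\tfrac34\theta^2+o_P(1).$$
Therefore
$$\Sigma=\frac{t^2}k\sum_{j\le s'}Y_j+\theta^2\Big(\frac1{2\pi}-\frac3{2\pi^2}\Big)+o_P(1),\qquad Y_j=\nu_j-c_{\nu_j}x_j^2-\tfrac12(\xi_{j+}-\xi_{j-})^2,$$
where $(c_0,c_1,c_2)=(\frac2\pi,\frac12,1)$.

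In the limit, $\nu_j$ is $\mathrm{Bin}(2,\frac12)$, $x_j$ is normal, and the nonzero $\xi_i$ are half-normal. So the means and pairwise covariances of the $Y_j$ tend to zero. Extending the sum to all $j\le s$, with fresh normals $x_j$ for $j>k+1$, adds $O(\sqrt s)$ terms and changes it by $o_P(\sqrt s)$. Since $\sum_j\nu_j=\sum_i\xi_i^2=k$,
$$\sum_{j\le s}Y_j=\frac2\pi(k-s)+\sum_{\nu_j=2}\Big(\xi_{j+}\xi_{j-}-\frac2\pi\Big)-\sum_{j\le s}c_{\nu_j}(x_j^2-1).$$

Write $x$ and $\xi$ as rescaled vectors of independent normals $g_j$ and half-normals $\eta_i$. Up to $o_P(\sqrt s)$, the last two sums equal
$$\sum_{\nu_j=2}\Big(\eta_{j+}\eta_{j-}-\frac2\pi\Big)-\frac1{2\pi}\sum_{i\in I}(\eta_i^2-1)\qquad\text{and}\qquad\sum_{j\le s}\Big(c_{\nu_j}-\frac12-\frac1{2\pi}\Big)(g_j^2-1).$$
Given $I$, these are independent sums of independent centred terms. Their variances, divided by $s$, tend to $\frac14-\frac3{2\pi^2}$ and $\frac14+\frac3{2\pi^2}-\frac1\pi$. So $s^{-1/2}\sum_jY_j$ converges in law to $N(\frac{2\kappa}\pi,\frac12-\frac1\pi)$.

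Fatou's lemma now gives
$$\liminf\log\mathbb E[\Lambda_1\Lambda_2\Lambda_3]\ge\frac{2\theta\kappa}\pi+\theta^2\Big[\Big(\frac14-\frac1{2\pi}\Big)+\Big(\frac1{2\pi}-\frac3{2\pi^2}\Big)+\frac1{2\pi^2}-\frac14\Big]=\frac{2\theta\kappa}\pi-\frac{\theta^2}{\pi^2}.$$
Since $\sqrt s\binom{2s}k4^{-s}\to\pi^{-1/2}e^{-\kappa^2}$, the lemma follows from (5). ∎

### C.3 The range $t^2/\sqrt s\to\infty$

We show that $\mathbb P(\tau>s)\to1$. Gordon's theorem concerns continuous Gaussian processes $X(w,\lambda)$ and $Y(w,\lambda)$ on a product of compact sets, with equal means. It states that if the covariances of $X$ are at least those of $Y$, with equality when $w=w'$, then $\min_w\max_\lambda X$ stochastically dominates $\min_w\max_\lambda Y$.

Condition on $T$ and let $D=\mathbb E[A^{(s)}\mid T]$. For unit vectors $w\in\mathbb R^s$ and $\lambda\in\mathbb R_+^{2s}$, put
$$X=\lambda^\top A^{(s)}w+g_0,\qquad Y=\sum_i\lambda_ig_i\sqrt{1-w_{j(i)}^2}+h\cdot w+\lambda^\top Dw,$$
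where $g_0,g_i,h_j$ are independent standard normals. The difference of the covariances is
$$(1-\lambda\cdot\lambda')(1-w\cdot w')+\sum_i\lambda_i\lambda_i'\Big(1-w_{j(i)}w'_{j(i)}-\sqrt{(1-w_{j(i)}^2)(1-w_{j(i)}'^{\,2})}\Big).$$
This is nonnegative and vanishes when $w=w'$. If $\min_w\max_\lambda\lambda^\top A^{(s)}w>0$, then $\tau>s$. So it suffices to find a $\lambda$ with $\min_wY\to\infty$ in probability.

For $z>0$, let $(\xi_{j+},\xi_{j-},e_j)$ be the projection of $(g_{j+},g_{j-},-h_j)$ onto the wedge $\{(b,b',z(b-b')):b,b'\ge0\}$. The wedge has angle $\frac\pi2+\arcsin\frac{z^2}{1+z^2}$. By (F2), the projection has mean squared norm $1+\frac1\pi\arcsin\frac{z^2}{1+z^2}$.

The projection satisfies $g\cdot\xi-h\cdot e=|\xi|^2+|e|^2$. With the AM–GM inequality, this gives
$$g\cdot\xi-|\xi|\,|h+e|\ge\tfrac12\big(|\xi|^2+|e|^2-|h|^2\big)\ge cs\min(z^2,1)-O_P(\sqrt s).$$

The wedge contains $(1,1,0)$, so $\xi_{j+}+\xi_{j-}\ge g_{j+}+g_{j-}$. Hence the continuous function $\sigma(z)^2=\mathbb E(\xi_{j+}^2+\xi_{j-}^2)$ lies in $[\frac12,3]$. Choose $z$ with $z\sigma(z)\sqrt s=t$, and take $\lambda=\xi/|\xi|$.

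Then $t/(z|\xi|)=1+O_P(s^{-1/2})$ and $|e|=O_P(\sqrt s)$. As $T$ is independent of $\lambda$ and its entries have bounded variance, $|D^\top\lambda-e|=O_P(1)$. Also $\max_i|\lambda_ig_i|=o_P(1)$. Therefore
$$\min_wY\ge g\cdot\lambda-2\max_i|\lambda_ig_i|-|h+D^\top\lambda|\ge c\min\big(t^2/\sqrt s,\ \sqrt s\big)-O_P(1),$$
which tends to infinity. This completes the proof of Theorem 3.1. ∎

## D Applicability and discussion

**What if the batch is smaller than the dimension?** This is the case in the experiments of Zhou et al., which use batches of 64. The batch then spans an affine space of dimension $n-1$. The proof of Lemma 2.2 shows that enclosure within that space has probability $p(n,n-1)$, which tends to zero as $n$ grows.

**Limitations.** Theorem 3.1 is asymptotic and gives no rate. It treats one Gaussian population, with the PCA centres taken about the batch mean. The full GROD pipeline also uses class-wise LDA points, a running mean, added noise and filtering. These are not analysed here, and we make no claim about its benchmark performance.
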